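# A Short Proof of Consistency for Extended Discrete Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete optimal transport map can be extended to new observations by smoothing a piecewise affine potential. De Lara, González-Sanz and Loubes showed that this extension converges to the Brenier map pointwise, uniformly on compact sets, or uniformly on the whole space, depending on the supports. We give a short proof of the three statements. Each follows from passing to the limit in one monotonicity inequality. The limit is identified by an elementary form of Minty's lemma, applied once to the potential and once to its conjugate. The uniform statements presuppose that the Brenier map is defined at every point, and we show that this requirement is necessary.

**Keywords:** Optimal Transport, Consistency, Monotone Maps, Minty's Lemma.

## 1 Introduction

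In statistics and machine learning, an Optimal Transport (OT) map is usually computed by matching two samples. The matching says nothing about a new observation, so it has to be extended. Hallin et al. (2021) built a continuous, cyclically monotone extension and proved its consistency when the target is the spherical uniform law. Theorem 1 of De Lara et al. (2021) treats general targets.

The delicate part of that theorem is convergence on the boundary of the source support and beyond it, where the optimal coupling does not directly constrain the map. The original proof imports a convergence theorem for potentials, extracts limits by the Arzelà–Ascoli theorem, identifies them through epi-convergence of conjugates, and then returns to gradients.

Several other arguments are available. Zemel and Panaretos (2019, Proposition 6) use monotonicity directly, but only inside the source support. Ghosal and Sen (2022) treat the semi-discrete problem when the limit is a homeomorphism. The closest result is Theorem 1.1 of Segers (2022), which is more general than the one considered here. Its proof takes limits of maximal cyclically monotone graphs in the Fell topology. It then identifies them by a uniqueness lemma and a unique extension theorem, and converts graphical convergence into uniform convergence.

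In this paper, we show that the boundary and the exterior of the support need no additional tool. If the estimator takes values close to $v$ at points close to $z$, then the pair $(z,v)$ is monotonically related to the support of the optimal coupling. This condition is symmetric in $z$ and $v$. When $z$ leaves the source support, $v$ remains in the target support, so the interior argument applies again with the two measures exchanged. The proof never takes a limit of potentials or of graphs, and it needs no uniqueness result for potentials or extensions.

## 2 Estimating an OT map outside the sample

Let $\mu_0$ and $\mu_1$ be probability measures on $\mathbb R^d$ with finite second moments and supports $\mathcal X_0$ and $\mathcal X_1$. The measure $\mu_0$ is absolutely continuous. We write $\mathring{\mathcal X}_0$ for the interior of $\mathcal X_0$, and $\operatorname{ri}$ for the relative interior.

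### 2.1 Background in transport and convexity

From transport theory we use only the Brenier–McCann theorem (McCann, 1995; Villani, 2003, Theorem 2.12). Exactly one coupling $\gamma$ of $\mu_0$ and $\mu_1$ has a cyclically monotone support, which we denote by $\Gamma$. This set lies in the graph of $\partial\varphi$ for some lower semicontinuous (l.s.c.) convex function $\varphi$, called a *potential*. The set $\mathcal D$ where $\varphi$ is differentiable has $\mu_0$-measure one, and $T=\nabla\varphi$ is the optimal transport map. Since $\gamma$ is a coupling, the two projections of $\Gamma$ are dense subsets of $\mathcal X_0$ and $\mathcal X_1$.

We also use the following facts from Rockafellar (1970).

- A nonempty convex set has the same closure as its relative interior, and the same relative interior as its closure. An open segment from a relative interior point to a point of the set lies in the relative interior (Theorems 6.1 and 6.3).
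- A convex function is continuous relative to any relatively open convex set on which it is finite. It has a subgradient at every relative interior point of its domain (Theorems 10.1 and 23.4).
- The gradient of a convex function is continuous on the set where it exists (Theorem 25.5).
- If $f$ is l.s.c., proper and convex, with conjugate $f^*$, then $f(x)\ge\langle x,y\rangle-f^*(y)$ for all $x,y$, and (Theorem 23.5)

$$
y\in\partial f(x)\iff x\in\partial f^*(y)\iff f(x)=\langle x,y\rangle-f^*(y). \tag{1}
$$

To evaluate $T$ outside $\mathcal X_0$, one must choose a potential. When $\mathcal X_1$ is compact, we follow Appendix A.2 of De Lara et al. (2021) and take a *normalized* potential, meaning that

$$
\varphi(x)=\max_{u\in\mathcal X_1}\{\langle x,u\rangle-\varphi^*(u)\}\qquad\text{for all }x\in\mathbb R^d. \tag{2}
$$

By (1), this says that $\varphi$ has a subgradient in $\mathcal X_1$ at every point. In particular, $T(\mathcal D)\subset\mathcal X_1$.

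### 2.2 The smoothed estimator

Draw i.i.d. $n$-samples from $\mu_0$ and $\mu_1$, and label them so that $x_i^0\mapsto x_i^1$ is the optimal matching. The estimator is built from numbers $\psi_1,\dots,\psi_n$ and $\varepsilon_n>0$ satisfying

$$
\langle x_i^0,x_i^1-x_j^1\rangle\ge\psi_i-\psi_j+2\varepsilon_n\qquad(i\ne j). \tag{3}
$$

De Lara et al. take the largest possible $\varepsilon_n$, but any positive choice will do here. As they do, we suppose that the construction is almost surely possible. This is the case when $\mu_1$ is also absolutely continuous (see Hallin et al., 2021). Set

$$
\tilde\varphi_n(x)=\max_{i\le n}\{\langle x,x_i^1\rangle-\psi_i\},\qquad
\varphi_n(x)=\min_{z\in\mathbb R^d}\Big\{\tilde\varphi_n(z)+\frac{\|z-x\|^2}{2\varepsilon_n}\Big\},\qquad
\overline T_n=\nabla\varphi_n .
$$

By the gradient formula for Moreau envelopes (Rockafellar and Wets, 2009, Theorem 2.26), $\overline T_n$ is continuous and

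$$
v=\overline T_n(x)\iff v\in\partial\tilde\varphi_n(x-\varepsilon_nv). \tag{4}
$$

Thus $\overline T_n$ takes its values in the convex hull of the $x_i^1$. As the gradient of a convex function, it is monotone: $\langle x-x',\overline T_n(x)-\overline T_n(x')\rangle\ge0$. Finally, (3) gives $x_i^1\in\partial\tilde\varphi_n(x_i^0)$. The matched pairs therefore form a cyclically monotone set, and

$$
\overline T_n(x_i^0+\varepsilon_nx_i^1)=x_i^1. \tag{5}
$$

### 2.3 Consistency

**Theorem 1** (De Lara et al., 2021). *Suppose that $\mathcal X_0$ is convex and that $\mu_0$ has a positive density on $\mathring{\mathcal X}_0$. With probability one, the following statements hold.*

1. *$\overline T_n(x)\to T(x)$ for $\mu_0$-almost every $x$.*

2. *If $\mathcal X_1$ is compact and $T=\nabla\varphi$ is defined on $\mathbb R^d$, with $\varphi$ as in (2), then for every compact $C\subset\mathbb R^d$,*
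$$\sup_{x\in C}\|\overline T_n(x)-T(x)\|\to0.$$
*This includes $C=\mathcal X_0$ when $\mathcal X_0$ is compact.*

3. *If in addition $\mathcal X_1$ is strictly convex, then*
$$\sup_{x\in\mathbb R^d}\|\overline T_n(x)-T(x)\|\to0.$$

The proof, given in full in Appendix A, has one step for each point. It starts from the monotonicity inequality between $(z_n,\overline T_n(z_n))$ and points of the graph of $\overline T_n$ that approach $\Gamma$. Minty's lemma applied to $\varphi$ on $\mathcal X_0$ gives the first point. The same lemma applied to $\varphi^*$ on $\mathcal X_1$ gives the second. Dividing the inequality by $\|z_n\|$ gives the third.

Most ingredients have precedents. The convergence of the couplings is McCann's (1995) compactness argument. Step 1 follows the pattern of Zemel and Panaretos (2019). Step 3 condenses an argument of Hallin et al. (2021), of which versions appear in De Lara et al. (2021), Ghosal and Sen (2022) and Segers (2022). The lemma adapts Minty's (1962) device, in the "increase along rays" form of Crespi et al. (2004) and Lassonde (2014), to a dense set of test points. What is new, to our knowledge, is its use on the target side in Step 2, which replaces the extension arguments of the earlier proofs.

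**Remark 1.** In point 2, the original statement lists continuity of $T$ on $\mathring{\mathcal X}_0$ as the regularity hypothesis. Its conclusion, however, evaluates $T=\nabla\varphi$ at arbitrary points of $\mathbb R^d$, and its proof uses this gradient everywhere. We have made that requirement explicit, and continuity of $T$ then follows. Nothing true is lost: Section 3 shows that points 2 and 3 are false without the requirement, and that the conclusion of point 2 implies it.

**Remark 2.** Steps 2 and 3 use no assumption on $\mathcal X_0$. Step 1 needs only $\mu_0(\mathring{\mathcal X}_0)=1$, since the lemma may be applied on a small open ball. The proof also works for any monotone extension of the matching with values in the convex hull of the $x_i^1$.

## 3 Scope of the theorem

This section justifies Remark 1 and is not used in the proof of Theorem 1.

### 3.1 Interior continuity is not enough

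**Example 1.** Let $\mu_0$ be the standard Gaussian law on $\mathbb R^2$ conditioned on the convex set $\mathcal X_0=\{(s,t):s\ge t^4\}$. The function $\sqrt{s^2+t^4}$ is convex, and its gradient

$$
T(s,t)=\frac{(s,\,2t^3)}{\sqrt{s^2+t^4}}
$$

is smooth on $\mathring{\mathcal X}_0$. It is the Brenier map from $\mu_0$ to $\mu_1:=T_\sharp\mu_0$.

For $s>0$ and $t\neq0$, the equation $(p,q)=T(s,t)$ is solved by

$$
t=\frac{q}{2\sqrt{1-p^2}},\qquad s=\frac{t^2p}{\sqrt{1-p^2}}.
$$

The condition $s>t^4$ becomes $q^2<4k(p)$, where $k(p)=p\sqrt{1-p^2}$. Hence $T$ is a diffeomorphism from $\mathring{\mathcal X}_0\setminus\{t=0\}$ onto $\{0<p<1,\ 0<q^2<4k(p)\}$. It follows that $\mu_1$ is absolutely continuous, with support

$$
\mathcal X_1=\{(p,q):0\le p\le1,\ |q|\le2\sqrt{k(p)}\}.
$$

This compact set is strictly convex, because $k(0)=k(1)=0$ and $k''(p)=p(2p^2-3)(1-p^2)^{-3/2}<0$ on $(0,1)$.

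However, $T(s,0)=(1,0)$ for $s>0$, whereas $T(t^2,t)\to(1/\sqrt2,0)$ as $t\downarrow0$. So no version of $T$ is continuous at the origin. The continuous maps $\overline T_n$ therefore cannot converge uniformly to any version of $T$ on the closed unit disc.

### 3.2 Necessity and local statements

The next result shows that the hypothesis of point 2 is necessary. It also gives local statements for a map $T$ that is defined only on part of the space, including for nonconvex targets.

**Proposition 1.** *Let $\mu_0$ be as in Theorem 1 and let $\mathcal X_1$ be compact. With probability one:*

*(a) If $\overline T_n$ converges uniformly on all compact sets, then its limit is the gradient of an everywhere differentiable normalized potential.*

*(b) Let $\varphi$ be a normalized potential and let $C\subset\mathcal D$ be compact. Then $\overline T_n\to\nabla\varphi$ uniformly on $C$ if $C\subset\mathring{\mathcal X}_0$, or if $\mathcal X_1$ is convex, or if the normalized potential is unique up to a constant. The last condition holds when $\mathcal X_0$ is compact.*

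The proof is in Appendix B.

## 4 Conclusion

The three consistency statements for $\overline T_n$ follow from one inequality and one lemma on convex functions. Exchanging the source and the target carries the interior argument to the whole space. The uniform statements need the Brenier map to be defined everywhere, and interior continuity cannot replace this condition.

## A Proofs of Section 2

With probability one, the samples lie in the supports and their empirical measures converge weakly to $\mu_0$ and $\mu_1$. We fix such a realization, so that everything below is deterministic.

### A.1 Intermediary results

**Proposition 2.** *We have $\varepsilon_n\to0$, and every $(a,b)\in\Gamma$ is the limit of a sequence $(a_n,b_n)$ with $b_n=\overline T_n(a_n)$.*

*Proof.* Let $\gamma_n$ be the uniform law on the matched pairs. Its marginals converge, so $(\gamma_n)$ is tight and any subsequential limit $\gamma'$ couples $\mu_0$ and $\mu_1$. By the portmanteau theorem, each point of the support of $\gamma'$ is a limit of matched pairs along that subsequence. This support is therefore cyclically monotone, and $\gamma'=\gamma$. Hence $\gamma_n\to\gamma$ weakly.

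An open ball of radius $r$ centered at $(a,b)$ thus contains at least two matched pairs for all large $n$. Adding the two corresponding inequalities (3) gives

$$
4\varepsilon_n\le\langle x_i^0-x_j^0,\,x_i^1-x_j^1\rangle\le4r^2,
$$

so $\varepsilon_n\to0$. Now let $(x_i^0,x_i^1)$ be a matched pair nearest to $(a,b)$. By (5), we can take $(a_n,b_n)=(x_i^0+\varepsilon_nx_i^1,\,x_i^1)$. ∎

**Proposition 3** (Minty's lemma with dense test points). *Let $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be l.s.c. and convex. Let $G$ be a subset of the graph of $\partial f$ whose first projection $A$ is a dense subset of a convex set $K$. If $p\in K$ and $q\in\mathbb R^d$ satisfy*

$$
\langle p-a,\,q-b\rangle\ge0\qquad\text{for all }(a,b)\in G,
$$

*then $p$ maximizes $\langle q,\cdot\rangle-f$ over $K$.*

*Proof.* Put $g=f-\langle q,\cdot\rangle$. This function is finite on the convex hull of $A$, which contains $\operatorname{ri}K$, so it is continuous relative to $\operatorname{ri}K$. For $(a,b)\in G$ and $\lambda\ge1$, the subgradient inequality gives

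$$
g\big(p+\lambda(a-p)\big)\ \ge\ g(a)+(\lambda-1)\langle b-q,\,a-p\rangle\ \ge\ g(a).
$$

Fix $w\in\operatorname{ri}K$ and let $a\in A$ tend to $p+(w-p)/\lambda$. Then $p+\lambda(a-p)$ tends to $w$ within the affine hull of $K$. Continuity on the left and lower semicontinuity on the right give $g(w)\ge g\big(p+(w-p)/\lambda\big)$. Letting $\lambda\to\infty$ and using lower semicontinuity again, we obtain $g(w)\ge g(p)$.

For any $w'\in K$ and $0<t<1$, the point $(1-t)w'+tw$ lies in $\operatorname{ri}K$. Hence $g(p)\le(1-t)g(w')+tg(w)$, and $t\to0$ gives $g(p)\le g(w')$. ∎

### A.2 Proof of Theorem 1

Let $(z_n)$ be a sequence in $\mathbb R^d$, possibly indexed by a subsequence of the integers, and put $v_n=\overline T_n(z_n)$. By monotonicity and Proposition 2, for each $(a,b)\in\Gamma$,

$$
\langle z_n-a_n,\,v_n-b_n\rangle\ge0,\qquad\text{where }(a_n,b_n)\to(a,b). \tag{6}
$$

In particular, every cluster point $(z,v)$ of $(z_n,v_n)$ satisfies

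$$
\langle z-a,\,v-b\rangle\ge0\qquad\text{for all }(a,b)\in\Gamma. \tag{7}
$$

**Step 1: Convergence at interior points.** Suppose that $z_n\to z\in\mathring{\mathcal X}_0\cap\mathcal D$. If $(v_n)$ were unbounded, then along a subsequence $\|v_n\|\to\infty$ and $v_n/\|v_n\|\to e$. Dividing (6) by $\|v_n\|$ would give $\langle z-a,e\rangle\ge0$ for all $a$ in a dense subset of $\mathcal X_0$. This is impossible at an interior point, so $(v_n)$ is bounded.

Let $v$ be a cluster point of $(v_n)$. By (7), Proposition 3 applies with $f=\varphi$, $K=\mathcal X_0$, $G=\Gamma$ and $(p,q)=(z,v)$. So $\langle v,\cdot\rangle-\varphi$ has a local maximum at $z$, which forces $v=\nabla\varphi(z)$. Hence $v_n\to T(z)$.

The boundary of a convex set is Lebesgue negligible, so $\mu_0(\mathring{\mathcal X}_0\cap\mathcal D)=1$. Taking $z_n=z$ proves point 1.

**Step 2: Convergence on compact sets.** The hypotheses of point 2 make $\mathcal X_1$ convex. Indeed, $\varphi^*$ has a subgradient at each point of $\operatorname{ri}\operatorname{dom}\varphi^*$. By (1), such a point is a value of $T$, and so belongs to $\mathcal X_1$. Conversely, $\operatorname{dom}\varphi^*$ contains the second projection of $\Gamma$, which is dense in $\mathcal X_1$. Thus $\mathcal X_1$ is the closure of the convex set $\operatorname{dom}\varphi^*$. In particular, all the $v_n$ lie in the compact set $\mathcal X_1$.

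Suppose that $z_n\to z\in\mathbb R^d$, and let $v\in\mathcal X_1$ be a cluster point of $(v_n)$. By (7), Proposition 3 applies with the roles exchanged:

$$
f=\varphi^*,\qquad K=\mathcal X_1,\qquad G=\{(b,a):(a,b)\in\Gamma\},\qquad (p,q)=(v,z).
$$

So $v$ maximizes $\langle z,\cdot\rangle-\varphi^*$ over $\mathcal X_1$. By (2) and (1), $v\in\partial\varphi(z)=\{T(z)\}$. Hence $v_n\to T(z)$ and, since $T$ is continuous, $v_n-T(z_n)\to0$. Every sequence in a compact set has a convergent subsequence, so this proves point 2.

**Step 3: Convergence on the whole space.** If point 3 fails, there are $\eta>0$ and points $z_n$ with $\|v_n-T(z_n)\|\ge\eta$ along a subsequence. By Step 2, $\|z_n\|\to\infty$. Extracting again, we may assume that

$$
z_n/\|z_n\|\to e,\qquad v_n\to v\in\mathcal X_1,\qquad T(z_n)\to u\in\mathcal X_1,
$$

with $u\neq v$. For $(a,b)\in\Gamma$, divide both (6) and the monotonicity inequality $\langle z_n-a,\,T(z_n)-b\rangle\ge0$ by $\|z_n\|$. In the limit,

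$$
\langle e,v\rangle\ge\langle e,b\rangle\qquad\text{and}\qquad\langle e,u\rangle\ge\langle e,b\rangle .
$$

These points $b$ are dense in $\mathcal X_1$, so both $u$ and $v$ maximize $\langle e,\cdot\rangle$ over $\mathcal X_1$. Strict convexity gives $u=v$, a contradiction. ∎

## B Proof of Section 3

*Proof of Proposition 1.* We keep the realization fixed in Appendix A. Since $\nabla\varphi$ is continuous on $C$, it suffices for (b) to show that $\overline T_n(z_n)\to\nabla\varphi(z)$ whenever $z_n\to z\in C$. Step 1 does this when $C\subset\mathring{\mathcal X}_0$. The second paragraph of Step 2 does it when $\mathcal X_1$ is convex.

For the remaining claims we borrow the compactness argument of De Lara et al. (2021) and apply it to $\tilde\varphi_n$. These functions have a common Lipschitz constant. After subtracting constants, every subsequence therefore has a further subsequence converging locally uniformly to a convex function $\rho$. By (4) and $\varepsilon_n\to0$, along this subsequence,

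$$
z_n\to z\ \text{ and }\ \overline T_n(z_n)\to v\quad\Longrightarrow\quad v\in\partial\rho(z). \tag{8}
$$

Together with Proposition 2, this shows that $\rho$ is a potential. At each point, $\tilde\varphi_n$ has a subgradient in the compact set $\mathcal X_1$, and hence so does $\rho$. Thus $\rho$ is normalized.

In (a), the limit $S$ of $\overline T_n$ is continuous, and $S(x)\in\partial\rho(x)$ for all $x$ by (8). Therefore

$$
0\le\rho(x+h)-\rho(x)-\langle S(x),h\rangle\le\langle S(x+h)-S(x),h\rangle=o(\|h\|),
$$

so $\rho$ is differentiable with gradient $S$.

In the third case of (b), $\rho-\varphi$ is constant. By (8), the bounded sequence $\overline T_n(z_n)$ has $\nabla\varphi(z)$ as its only cluster point.

Finally, let $\mathcal X_0$ be compact, and let $\rho$ and $\varphi$ be two normalized potentials. They are Lipschitz, and their gradients agree Lebesgue-almost everywhere on the convex set $\mathcal X_0$. After adding a constant, we thus have $\rho=\varphi$ on $\mathcal X_0$. Since $\Gamma$ is compact, each $u\in\mathcal X_1$ belongs to a pair $(a,u)\in\Gamma$, and (1) gives $\rho^*(u)=\langle a,u\rangle-\rho(a)=\varphi^*(u)$. By (2), $\rho=\varphi$ everywhere. ∎
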